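# Flatness and controllability of a moving cantilever Euler-Bernoulli beam with time-varying length, coefficients and axial load

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an Euler-Bernoulli beam that carries a tip-mass and is steered by the transverse position of its cantilever joint. Its length, density, rigidity, axial load and tip-mass may vary with time, and all these data are of Gevrey order less than 2 in space and time. The flat parametrization of the time-invariant beam rests on the commutation of two infinite-order differential operators, which is lost here. We prove that the beam is approximately controllable on every time-interval if and only if it is flat near every instant of an open dense set. The flat output is a bounded linear functional of the current state, and it parametrizes all Gevrey trajectories bijectively. It exists wherever a Fredholm operator of index zero, built from the time derivatives of the data at a single instant, is invertible. If the static axial load stays below buckling, any prescribed variation of the data on a compact interval gives a beam that is flat throughout when the variation is run slowly enough, and approximately controllable at all but countably many speeds. Examples show that time variation can make rest-to-rest motion impossible, and that a controllable beam need not be flat near every instant.

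## I. Introduction

We study a flexible beam whose parameters change while it is being steered. It is described by

$$(\rho w_t+\mu w_x)_t+(\mu w_t+Nw_x)_x+(EIw_{xx})_{xx}=0,\quad 0<x<L(t),\tag{1}$$
$$(mw_t)_t+(EIw_{xx})_x+Nw_x=0\quad\text{at }x=0,\tag{2}$$
$$(Jw_{xt})_t-EIw_{xx}=0\quad\text{at }x=0,\tag{3}$$
$$w(L(t),t)=f(t),\qquad w_x(L(t),t)=0.\tag{4}$$

Here $t$ ranges over an open interval $\mathbb I$, $w$ is the transverse displacement and the joint position $f$ is the only input. The *data* are the length $L(t)$, the mass $m(t)$ and inertia $J(t)$ at the tip, the density $\rho(x,t)$, the rigidity $EI(x,t)$, the compressive axial load $N(x,t)$, and the momentum density $\mu(x,t)$ of any mass travelling along the beam. We fix $s\in(1,2)$ and suppose that the data are real and of Gevrey order $s$, jointly in their variables, near the region $0\le x\le L(t)$, $t\in\mathbb I$. We also suppose that $L,m,J,\rho,EI$ are positive and that $\mu(0,t)=0$.

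Time variation appears as soon as a flexible robot has a second axis. If the joint has acceleration $a(t)$ along the beam, then $N=a(t)(m+\int_0^x\rho)$. In a telescopic arm $L$ varies as well. A carriage of smooth density $\rho_c$ climbing a mast at velocity $v_c(t)$ adds $\rho_c$ to $\rho$, $\rho_cv_c$ to $\mu$ and $\rho_cv_c^2$ to $N$. We ask when such a beam is *flat*, that is, when its motions are parametrized by one free function and its derivatives.

For time-invariant beams, flat parametrizations have been obtained by operational calculus [7], [1], by power series [11] and by spectral methods [19]. The work closest to ours is that of Chatterjee, Batra and Natarajan [4], who treat (1)-(4) with time-invariant $C^4$ data and $\mu=N=0$. Using the generating functions of [13], [17], they express $w$ through the tip displacement $y_1$ and the tip slope $y_2$. The condition $w_x(L,t)=0$ becomes an infinite-order equation $\mathcal L_1y_1+\mathcal L_2y_2=0$. They solve it by $y_1=\mathcal L_2p$, $y_2=-\mathcal L_1p$, after proving that $\mathcal L_1$ and $\mathcal L_2$ commute. In [5] they deduce approximate controllability. The algebraic theory in [23] also works over commutative rings. Time-varying coefficients have been handled for parabolic equations [18], where a boundary trace is a flat output and there is no constraint to solve. For (1)-(4) the constraint remains and the operators no longer commute. We know of no earlier flat parametrization in this situation.

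Finite-dimensional theory suggests what to expect. A smooth time-varying single-input system is controllable on every interval exactly when its Silverman-Meadows matrix is invertible on a dense set [22], and it is flat wherever that matrix is invertible; see [6] for the algebraic formulation. We prove the corresponding theorem for the beam. The idea is to look, at each instant separately, for solutions concentrated at that instant. This leads to an operator $\mathbf P(t)$ on entire functions. With suitable growth conditions it is Fredholm of index zero, and it takes the place of the Silverman-Meadows matrix.

- On a compact interval where $\mathbf P(t)$ is invertible, the beam is flat (Theorem 4.2).
- If $\mathbf P(t)$ is singular throughout an interval, then on a subinterval there is a conserved quantity that no input can change (Proposition 4.3).

Hence approximate controllability on all intervals is equivalent to local flatness on an open dense set (Theorem 4.4). No smallness of the time variation is needed for this. Theorem 4.5 verifies the criterion below the static buckling load, at all small speeds and at all but countably many other speeds. We need more spatial regularity than [4], and we do not treat point masses travelling along the beam.

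The symbol calculus we use is a simple case of the calculus of infinite-order operators [3], and the use of a $\bar\partial$-equation to solve a division problem follows [9]. A Fredholm operator of index zero plays a similar part in the construction of Baker functions in [21].

Section II brings the model to a normal form and shows that it has enough Gevrey solutions. Section III introduces $\mathbf P(t)$, which determines the generating functions, and computes its index. The main theorems are in Section IV and the examples are in Section V.

## II. Well-posedness

Throughout, $K\subset\mathbb I$ is a compact interval with non-empty interior. For a Banach space $B$, the class $G_s(K;B)$ consists of the smooth $y:K\to B$ with $\|y^{(n)}(t)\|\le C^{n+1}n!^s$ for some $C$. Gevrey classes are stable under products, composition, and inversion of diffeomorphisms and of operator-valued functions, and they contain cut-off functions [12], [20]. Function spaces are complex, and $C$ denotes a constant that may change from line to line.

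Define
$$\ell(t)=\int_0^{L(t)}\Big(\frac{\rho}{EI}\Big)^{1/4}dx,\qquad \xi(x,t)=\frac1{\ell(t)}\int_0^x\Big(\frac{\rho}{EI}\Big)^{1/4}dx',\qquad \dot\theta=\ell^{-2},\tag{5}$$
and put $w(x,t)=u(\xi(x,t),\theta(t))$. Then $EI\xi_x^4=\rho\dot\theta^2$. Divide (1), (2) and (3) by $\rho\dot\theta^2$, $m\dot\theta^2$ and $J\dot\theta^2\xi_x(0,t)$, respectively. We write $(x,t)$ again for $(\xi,\theta)$ and identify time-intervals with their images under $\theta$. The model becomes
$$\mathcal Pu:=\partial_t^2(A_2u)+\partial_t(A_1u)+A_0u=0,\qquad f=u(1,\cdot).\tag{6}$$
The operators $A_j(t)$ map $Y=H^4(0,1)$ to $X=L^2(0,1)\times\mathbb C^3$ and have the form
$$\begin{aligned}
A_2u&=[\,u,\ u(0),\ u_x(0),\ 0\,],\\
A_1u&=[\,b_1u_x+b_0u,\ \ \delta_1u(0),\ \ \delta_2u_x(0),\ \ 0\,],\\
A_0u&=\Big[\,u_{xxxx}+\sum_{j\le3}a_j\partial_x^ju,\ \ \sum_{j\le3}\alpha_j\partial_x^ju(0),\ \ \sum_{j\le3}\beta_j\partial_x^ju(0),\ \ u_x(1)\Big].
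\end{aligned}\tag{7}$$
The coefficients are real and of Gevrey order $s$, and they are analytic if the data are. The coefficient $b_1=2(\xi_t+\mu\xi_x/\rho)/\dot\theta$ vanishes at the tip.

The state is $z(t)=[u,\ u_t,\ u_t(0),\ u_{xt}(0)]$, taken in
$$Z=\{u\in H^2(0,1)\mid u_x(1)=0\}\times L^2(0,1)\times\mathbb C^2 .$$
At each instant it is related to the physical state $[w,\ w_t,\ w_t(0),\ w_{xt}(0)]$ by an isomorphism of energy spaces.

**Definition 2.1.** A *classical solution* on $K$ is a function $u\in C(K;Y)\cap C^1(K;H^2)$ with $A_2u\in C^2(K;X)$ and $\mathcal Pu=0$. It is a *trajectory* if $u\in G_s(K;Y)$. The beam is *approximately controllable* on $[t_1,t_2]$ if the states $z(t_2)$ of classical solutions with $z(t_1)=0$ are dense in $Z$. □

The input is not prescribed in this definition; it is read off as $u(1,\cdot)$. Constant functions are trajectories, and we call their states *steady-states*.

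Let $H=L^2(0,1)\times\mathbb C^2\times\{0\}\subset X$. The next proposition uses the standard energy method for Gevrey regularity, see [16].

**Proposition 2.2.** (a) Let $K=[t_1,t_2]$ and let $g\in G_s(K;H)$ vanish near $t_1$. There is a unique $u\in G_s(K;Y)$ which vanishes near $t_1$ and satisfies $\mathcal Pu=g$ and $u(1,\cdot)=0$.

(b) For each $t_0\in\mathbb I$, the states at $t_0$ of trajectories defined near $t_0$ are dense in $Z$.

*Proof.* Identify $V=\{v\in H^2\mid v(1)=v_x(1)=0\}$ with the dense subspace $A_2V$ of $H$. Let $M(t)$ multiply the three components of $H$ by the positive weights $\rho\dot\theta^2/\xi_x$, $m\dot\theta^2$ and $J\dot\theta^2\xi_x(0,\cdot)^2$. Pair $M\mathcal Pu$ with an element of $V$ and integrate by parts the terms containing $EI$. The problem takes the form
$$M\ddot u+MA_1\dot u+\mathsf Au=Mg\quad\text{in }V'.\tag{8}$$
Here $\mathsf A$ is the sum of the symmetric coercive operator given by the bending energy $\int EI|w_{xx}|^2dx$ and a bounded operator from $V$ to $H$. Also $A_1$ is bounded from $V$ to $H$. Since $b_1(0,t)=0$ and $v(1)=0$, we have $|\mathrm{Re}\langle MA_1v,v\rangle|\le C\|v\|_H^2$ for $v\in V$.

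Suppose that $u\in C^2(K;V)$ vanishes near $t_1$ and solves (8) with an additional right side $h\in C^1(K;V')$, where $h(t_1)=0$. Test with $\dot u$, integrate the term containing $h$ by parts in time, and apply Gronwall's lemma. This gives
$$\|\dot u(t)\|_H+\|u(t)\|_V\le C\int_{t_1}^t\big(\|g\|_H+\|\dot h\|_{V'}\big)\,dt'.\tag{9}$$
Uniqueness follows.

The estimate (9) also holds for Galerkin approximations, with the same constant. For such an approximation let $E_n=\|u^{(n+1)}\|_H+\|u^{(n)}\|_V$. Differentiate (8) $n$ times and collect in $h$ the terms containing derivatives of $\mathsf A$. For some $D$ we get
$$E_n(t)\le C\int_{t_1}^t\Big(D^nn!^s+\sum_{j=1}^{n+1}\binom{n+1}{j}D^jj!^sE_{n+1-j}\Big)dt'.$$
Since $j!(n+1-j)!\le j\,n!$, we have $\binom{n+1}{j}j!^s(n+1-j)!^s\le j(n+1)n!^s$. Therefore $F_n=\max_{l\le n}E_l/((2D)^ll!^s)$ satisfies
$$F_n(t)\le C(n+1)\int_{t_1}^t(1+F_n)\,dt',$$
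and so $F_n\le e^{C(n+1)}$. A weak limit of the approximations solves (8) and lies in $G_s(K;V)$. The differential equation then gives successively $u\in G_s(K;H^3)$ and $u\in G_s(K;Y)$. Integration by parts recovers the conditions at the tip. This proves (a).

For (b), take smooth $u_0,u_1\in V$ and an interval $[t_1,t_2]$ with $t_0$ in its interior. Let $u_*=\chi(t)(u_0+(t-t_0)u_1)$, where the cut-off $\chi$ is $0$ near $t_1$ and $1$ near $t_0$. Apply (a) to $g=\chi_\delta\mathcal Pu_*$, where $0\le\chi_\delta\le1$ is a cut-off equal to $1$ for $t\le t_0-2\delta$ and to $0$ for $t\ge t_0-\delta$. The solution is a trajectory near $t_0$. By (9), its state at $t_0$ is within $C\delta$ of that of $u_*$. The states of the functions $u_*$ are dense in $V\times H$, and adding constants to $u$ gives a dense subset of $Z$. ∎

## III. Generating functions

A *symbol* on $K$ is a series $S(t,\lambda)=\sum_{n\ge0}S_n(t)\lambda^n$ whose coefficients are operators between two Banach spaces and satisfy
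$$\|S_n^{(l)}(t)\|\le C^{n+l+1}\,l!^s/n!^2\qquad(n,l\ge0,\ t\in K).\tag{10}$$
Vectors are regarded as operators on $\mathbb C$. We associate with $S$ the operator
$$\mathrm{Op}(S)p=\sum_{n\ge0}\partial_t^n(S_np).\tag{11}$$
Thus $\mathcal P=\mathrm{Op}(P)$ with $P(t,\lambda)=\lambda^2A_2+\lambda A_1(t)+A_0(t)$.

**Proposition 3.1.** The operator $\mathrm{Op}(S)$ maps $G_s$ to $G_s$ on every compact subinterval of $K$, and it determines $S$. It can be written as $\mathrm{Op}(S)p=\sum_ng_np^{(n)}$, where the $g_n$ also satisfy (10). For composable symbols, $\mathrm{Op}(S)\mathrm{Op}(U)=\mathrm{Op}(S\#U)$, where
$$S\#U=\sum_{j\ge0}\frac{(-1)^j}{j!}\,\partial_t^jS\;\partial_\lambda^jU\tag{12}$$
is again a symbol. In particular $\#$ is associative.

*Proof.* We use $a!\,b!\le(a+b)!\le2^{a+b}a!\,b!$. The $l$-th derivative of the $n$-th term of (11) is bounded by $C^{n+l+1}l!^sn!^{s-2}$, which is summable in $n$. Leibniz's rule gives $g_n=\sum_j\binom{n+j}{j}S_{n+j}^{(j)}$. The $l$-th derivative of the $j$-th term is bounded by $C^{n+j+l+1}l!^sj!^{s-2}/n!^2$, so the $g_n$ satisfy (10). For $p$ supported in the interior of $K$,
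$$\int e^{-\lambda t}\,\mathrm{Op}(S)p\,dt=\int e^{-\lambda t}S(t,\lambda)p(t)\,dt,$$
so $\mathrm{Op}(S)$ determines $S$. Finally,
$$\partial_t^n\big(S_n\partial_t^k(U_kp)\big)=\sum_{j\le k}(-1)^j\binom kj\partial_t^{\,n+k-j}\big(S_n^{(j)}U_kp\big).$$
With $i=n+k-j$, the $l$-th derivative of $\binom kjS_n^{(j)}U_k$ is bounded by $C^{i+j+l+1}l!^sj!^{s-2}/i!^2$. Summing over $j\ge0$ and $n\le i$ shows that (12) is a symbol and justifies the rearrangement. ∎

We seek a symbol $W$ with $P\#W=0$. The corresponding $g_n$ are the *generating functions* of the beam. No time derivative falls on the second factor in (12), so this equation can be solved one instant at a time. It reads $\mathbf P(t)W(t,\cdot)=0$, where
$$[\mathbf P(t)v](\lambda)=\sum_{j\ge0}\frac{(-1)^j}{j!}\,\partial_t^jP(t,\lambda)\,\partial_\lambda^jv(\lambda).\tag{13}$$
If $v=\sum v_n\lambda^n$ is viewed as $\sum v_n\delta_t^{(n)}$, with $\delta_t$ the Dirac mass at $t$, then (13) is the action of $\mathcal P$ on an ultradistribution supported at $t$.

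We now choose the spaces on which $\mathbf P(t)$ acts. Let $k_1,\dots,k_4$ be the roots of $k^4=-\lambda^2$, ordered by decreasing real part. Their real parts are $\kappa_1\ge\kappa_2\ge-\kappa_2\ge-\kappa_1$. If $k^2=i\lambda$, then $\kappa_1$ and $\kappa_2$ are the larger and the smaller of $|\mathrm{Re}\,k|$ and $|\mathrm{Im}\,k|$. Put
$$r=1+|\lambda|^{1/2},\qquad e_\lambda(x)=r^{-4}e^{-\kappa_1-\kappa_2x}.$$
For $u\in Y$ and $g=[g^0,g^1,g^2,g^3]\in X$ define
$$\begin{aligned}
|u|^\circ_\lambda&=\sum_{j\le3}r^{-j}\|e_\lambda\partial_x^ju\|_\infty,\qquad
|u|_\lambda=|u|_\lambda^\circ+r^{-3}\|e_\lambda(u_{xxxx}+\lambda^2u)\|_{L^2},\\
|g|_\lambda&=r^{-3}\|e_\lambda g^0\|_{L^2}+e_\lambda(0)\big(r^{-4}|g^1|+r^{-5}|g^2|\big)+e_\lambda(1)r^{-1}|g^3|.
\end{aligned}\tag{14}$$
For real $\nu$, let $\mathcal Y^\nu$ and $\mathcal X^\nu$ be the Banach spaces of entire functions, with values in $Y$ and $X$ respectively, for which
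$$\|v\|_\nu=\sup_\lambda\,(1+|\lambda|)^{-\nu}|v(\lambda)|_\lambda<\infty .$$
We define $\|v\|^\circ_\nu$ in the same way from $|\cdot|^\circ_\lambda$. Since $\kappa_1\ge|\lambda/2|^{1/2}$, these spaces contain all polynomials. Their elements grow at most like $e^{3|\lambda|^{1/2}}$. Cauchy's inequality on the circles $|\lambda|=n^2$ therefore shows that elements of $G_s(K;\mathcal Y^\nu)$ and of $G_s(K;\mathcal L(X,\mathcal Y^\nu))$ are symbols.

The norm $\|\cdot\|^\circ_{\nu+1/2}$ is *compact* on $\mathcal Y^\nu$: every bounded sequence has a subsequence that is Cauchy for it. Indeed, by the compact embedding $H^4\subset C^3$ and the Arzelà-Ascoli theorem, a subsequence converges in $C^3$ locally uniformly in $\lambda$. The extra factor $(1+|\lambda|)^{-1/2}$ controls large $\lambda$.

**Proposition 3.2.** For every $\nu$, the map $t\mapsto\mathbf P(t)\in\mathcal L(\mathcal Y^\nu,\mathcal X^\nu)$ is of class $G_s$, and it is analytic if the data are. The difference $\mathbf Q(t)$ between $\mathbf P(t)$ and multiplication by $P(t,\cdot)$ satisfies
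$$\|\mathbf Q(t)v\|_{\nu-1/2}\le C\|v\|^\circ_\nu .\tag{15}$$
In particular $\mathbf Q(t):\mathcal Y^\nu\to\mathcal X^\nu$ is compact.

*Proof.* By (7) and (14), $|P(t,\lambda)u|_\lambda\le C|u|_\lambda$. The terms $u_{xxxx}$ and $\lambda^2A_2u$ do not depend on $t$, so
$$|\partial_t^jP(t,\lambda)u|_\lambda\le C^{j+1}j!^s|u|^\circ_\lambda\qquad(j\ge1).$$
For $j\ge1$ consider the circle
$$|\lambda'-\lambda|=\varrho_j:=j\max(j,|\lambda|^{1/2}),\qquad\text{for which}\quad\varrho_j^{-j}\le\frac{2j}{j!^2\,r}.\tag{16}$$
Choose square roots $k,k'$ of $i\lambda,i\lambda'$ with $d:=|k'-k|\le|k'+k|$. Then $|k'+k|\ge|k|$, so $d\max(d,|k|)\le\varrho_j$ and $d\le j$. Hence $\kappa_1$, $\kappa_2$ and $r$ change by at most $j$ between $\lambda$ and $\lambda'$, and all the weights change by a factor of at most $C^j$. Cauchy's inequality gives
$$\frac1{j!}|\partial_\lambda^jv(\lambda)|^\circ_\lambda\le\frac{C^j}{j!^2\,r}(1+|\lambda|)^\nu\|v\|_\nu^\circ .$$
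So, for $j\ge1$, the $l$-th time derivative of the $j$-th term of (13) has norm at most $C^{j+l+1}l!^sj!^{s-2}\|v\|^\circ_\nu$ in $\mathcal X^{\nu-1/2}$. Summing over $j$ proves the regularity and (15). For analytic data the same estimates hold with $s=1$. Compactness follows from (15) with $\nu+1/2$ in place of $\nu$. ∎

It remains to understand the multiplication operator. By a *pencil* we mean $P(\lambda)=\lambda^2A_2+\lambda A_1+A_0$, where the $A_j$ have the form (7) with arbitrary smooth time-independent coefficients. Denote its components by $P^0,\dots,P^3$. Let $\varphi_0,\dots,\varphi_3$ solve $P^0\varphi_l=0$, with $(\partial_x^j\varphi_l(0))_{j,l\le3}$ equal to the identity matrix. Define the $Y$-valued entire function
$$\Phi(\lambda)=\det\big[\,\varphi_l\ \ P^1\varphi_l\ \ P^2\varphi_l\ \ P^3\varphi_l\,\big]_{l=0,\dots,3}.\tag{17}$$
Then $P\Phi=0$. Moreover, $\Phi(\lambda)\neq0$ exactly when $\ker P(\lambda)$ is one-dimensional, and then $P(\lambda)$ is onto.

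**Proposition 3.3.** For every pencil there is $\Lambda>0$ such that $C^{-1}\le|\Phi(\lambda)|_\lambda\le C$ for $|\lambda|>\Lambda$. On each of the sets
$$\Omega_1=\{|\lambda|>\Lambda,\ |\mathrm{Im}\,\lambda|>|\lambda|/2\},\qquad\Omega_2=\{|\lambda|>\Lambda,\ |\mathrm{Re}\,\lambda|>|\lambda|/2\},$$
the pencil has a holomorphic right inverse $\Gamma_i$ with $|\Gamma_i(\lambda)g|_\lambda\le C|g|_\lambda$. With $B_1u=u_{xx}(0)$ and $B_2u=u(1)$, we have $B_i\Phi\ne0$ on $\Omega_i$ and
$$u=\Gamma_iPu+\frac{B_iu}{B_i\Phi}\,\Phi\qquad(u\in Y,\ \lambda\in\Omega_i).\tag{18}$$

*Proof.* We apply Birkhoff's theorem on equations with a large parameter [2] in each of the finitely many sectors where the ordering of the $k_l$ is fixed. For large $|\lambda|$ it gives solutions $u_1,\dots,u_4$ of $P^0u=0$ such that, uniformly on $[0,1]$ and for $j\le3$,
$$\partial_x^ju_l=k_l^je^{k_lx}\big(d_l(x)+O(r^{-1})\big),\qquad d_l(x)=\exp\Big(-\frac14\int_0^x(a_3+\lambda k_l^{-2}b_1)\Big).$$
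Since $|\lambda k_l^{-2}|=1$, the $d_l^{\pm1}$ are bounded. Thus the matrix $(r^{-j}\partial_x^ju_l)$ equals $\Psi(x)\,\mathrm{diag}(e^{k_lx})$, with $\Psi^{\pm1}$ uniformly bounded.

Fix $i\in\{1,2\}$. Put $x_l=1$ for $l\le i$ and $x_l=0$ for $l>i$. Then $|e^{(k_l-\kappa_2)(x-y)}|\le1$ whenever $y$ lies between $x_l$ and $x$. Apply variation of constants, starting the $l$-th integral at $x_l$. This gives a solution of $P^0u=g^0$ with $|u|_\lambda\le Cr^{-3}\|e_\lambda g^0\|_{L^2}$. For the same reason, the functions $\hat u_l=e_\lambda(x_l)^{-1}e^{-k_lx_l}u_l$ satisfy $|\hat u_l|_\lambda\le C$.

Normalize the forms $P^1,P^2,P^3,B_1,B_2$ by multiplying them by
$$e_\lambda(0)\lambda^{-2},\quad e_\lambda(0)\lambda^{-2}r^{-1},\quad e_\lambda(1)r^{-1},\quad e_\lambda(0)r^{-2},\quad e_\lambda(1),$$
respectively. Up to an error $O(r^{-1}|u|_\lambda^\circ)$, each becomes a value of $e_\lambda r^{-j}\partial_x^ju$ at an endpoint. Consider the bounded $4\times4$ matrix obtained by applying the normalized forms $P^1,P^2,P^3,B_i$ to the $\hat u_l$.

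- In $\Omega_1$ the forms have orders $0,1,2$ at $x=0$ and order $1$ at $x=1$. Here $\kappa_1-\kappa_2\ge r/C$, so the entries of $\hat u_1$ at $x=0$ tend to zero as $|\lambda|\to\infty$.
- In $\Omega_2$ the forms have orders $0,1$ at each end. Here $\kappa_2\ge r/C$, so the entries of $\hat u_3,\hat u_4$ at $x=1$ tend to zero.

In both cases the matrix is block triangular up to $o(1)$. Its diagonal blocks are Vandermonde matrices in the separated numbers $k_l/r$, up to column factors that are bounded above and below. So its determinant is bounded above and below in modulus.

It follows that $(P(\lambda),B_i)$ is invertible on $\Omega_i$ if $\Lambda$ is large. It also follows that $|u|_\lambda$ is comparable to $|Pu|_\lambda+|\hat B_iu|$, where $\hat B_i$ is the normalized form. The operator $\Gamma_ig=(P,B_i)^{-1}(g,0)$ is holomorphic in $\lambda$ and has the stated bound.

Replacing the $\varphi_l$ by the $\hat u_l$ in (17) multiplies $\Phi$ by the Wronskian of the $\hat u_l$ at $x=0$. The modulus of this Wronskian is comparable to $r^6e_\lambda(0)^{-4}e^{\kappa_2-\kappa_1}$. The product of the factors normalizing $P^1,P^2,P^3$ has modulus comparable to $r^{-10}e_\lambda(0)^3e^{-\kappa_2}$. The product of these two quantities is $1$. Hence $|\hat B_i\Phi|$ is comparable to the modulus of the determinant above. This gives the two-sided bound for $|\Phi|_\lambda$. Applying $(P,B_i)$ to both sides verifies (18). ∎

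We say that a time-invariant load $N$ is *below buckling* if, in the original variables,
$$\int_0^L\big(EI|w_{xx}|^2-N|w_x|^2\big)dx>0\tag{19}$$
for all non-zero $w\in H^2(0,L)$ with $w(L)=w_x(L)=0$. The next proof uses the transformation and the positivity argument of Leighton and Nehari [14].

**Proposition 3.4.** For the pencil of a time-invariant beam with $\mu=0$ and load below buckling, $\Phi$ has no zeros.

*Proof.* We work in the original variables, which only rescales $\lambda$. The solutions $e^{\lambda t}w(x)$ of (1)-(3) form a two-dimensional space, parametrized by $w(0)$ and $w_x(0)$. Suppose that $\Phi(\lambda)=0$. Then all of them satisfy $w_x(L)=0$, and a non-zero one also satisfies $w(L)=0$. Multiplying its equation by $\bar w$, integrating by parts and using (19), we get $\lambda^2<0$.

Let $h$ solve $(EIh_x)_x+Nh=0$ with $h(0)=1$ and $h_x(0)=0$. It is positive on $[0,L]$. Otherwise, taking $w_x=h$ up to the first zero of $h$ and $w_x=0$ afterwards would contradict (19). For a solution $w$ put
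$$y_1=w,\quad y_2=w_x/h,\quad y_3=EI(hw_{xx}-h_xw_x),\quad y_4=(EIw_{xx})_x+Nw_x.$$
Then
$$y_1'=hy_2,\qquad y_2'=\frac{y_3}{EIh^2},\qquad y_3'=hy_4,\qquad y_4'=-\lambda^2\rho y_1,$$
and all four coefficients are positive. The solution with $w(0)=1$ and $w_x(0)=0$ starts from the non-negative vector $(1,0,0,-\lambda^2m)$. It therefore has $y_2(L)>0$, a contradiction. ∎

**Proposition 3.5.** Let $t\in\mathbb I$, and let $\Phi$ be the function (17) for the pencil $P(t,\cdot)$.

(a) For every non-integer $\nu>-1$, the operator $\mathbf P(t):\mathcal Y^\nu\to\mathcal X^\nu$ is Fredholm of index $\lceil\nu\rceil$.

(b) Let $n\ge0$ be an integer. If $v\in\mathcal Y^{n+1/2}$ and $\mathbf P(t)v\in\mathcal X^{n-1/2}$, then $v-\gamma\lambda^n\Phi\in\mathcal Y^{n-1/2}$ for a unique $\gamma\in\mathbb C$.

(c) Multiplication by a pencil as in Proposition 3.4 is an isomorphism from $\mathcal Y^{-1/2}$ to $\mathcal X^{-1/2}$.

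*Proof.* Fix a non-integer $\nu>-1$.

*Step 1: a scalar $\bar\partial$-equation.* Let $\omega$ be smooth with $|\omega(\lambda)|\le(1+|\lambda|)^{\nu-1}$, and put $j=\lceil\nu\rceil$. With $dA$ denoting area measure, the function
$$c_*(\lambda)=\frac1\pi\int_{|\sigma|\le1}\frac{\omega(\sigma)}{\lambda-\sigma}\,dA+\frac1\pi\int_{|\sigma|>1}\frac{\lambda^j\,\omega(\sigma)}{\sigma^j(\lambda-\sigma)}\,dA$$
solves $\bar\partial c_*=\omega$. Since $-2<\nu-1-j<-1$, scaling gives
$$\int_{\mathbb C}\frac{|\sigma|^{\nu-1-j}}{|\lambda-\sigma|}\,dA=C|\lambda|^{\nu-j}.$$
Hence $|c_*(\lambda)|\le C(1+|\lambda|)^\nu$.

*Step 2: an estimate for an arbitrary pencil.* Choose smooth $\chi_i\ge0$ supported in $\Omega_i$, with $\chi_1+\chi_2=1$ for $|\lambda|\ge2\Lambda$ and $|\nabla\chi_i|\le C/|\lambda|$. Let $v\in\mathcal Y^{\nu'}$ for some $\nu'\ge\nu$, and suppose that $g=Pv\in\mathcal X^\nu$. Put
$$c_i=\frac{B_iv}{B_i\Phi},\qquad c=\chi_1c_1+\chi_2c_2,\qquad M_v=\|g\|_\nu+\sup_{|\lambda|\le2\Lambda}|v(\lambda)|_\lambda^\circ .$$
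By (18), $|c_1-c_2|\le C|g|_\lambda$ on $\Omega_1\cap\Omega_2$. For $|\lambda|>2\Lambda$ we have $|v-c\Phi|_\lambda\le C|g|_\lambda$ and $\bar\partial c=(c_1-c_2)\bar\partial\chi_1$. For $|\lambda|\le2\Lambda$, the quantities $|c|$, $|\bar\partial c|$ and $|v|_\lambda$ are at most $CM_v$.

Step 1 gives $c_*$ with $\bar\partial c_*=\bar\partial c$ and $|c_*|\le CM_v(1+|\lambda|)^\nu$. The entire function $q=c-c_*$ is $O(|\lambda|^{\nu'})$. Therefore
$$q\text{ is a polynomial},\qquad\deg q\le\nu',\qquad\|v-q\Phi\|_\nu\le CM_v.\tag{20}$$
Here a negative bound on the degree means $q=0$.

Now take $\nu'=\nu$. Since $q=-c_*$ for $|\lambda|\le\Lambda$, the coefficients of $q$ are at most $CM_v$. Hence
$$\|v\|_\nu\le C\big(\|Pv\|_\nu+\|v\|^\circ_{\nu+1/2}\big).$$
The last norm is compact. So multiplication by any pencil has closed range and finite-dimensional kernel.

*Step 3: pencils for which $\Phi$ has no zeros.* The kernel in $\mathcal Y^\nu$ consists of the functions $q\Phi$ with $q$ a polynomial of degree less than $\nu$. It has dimension $\lceil\nu\rceil$.

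Since $P(\lambda)$ is onto for each $\lambda$, finitely many discs carrying holomorphic right inverses $\Gamma_3,\Gamma_4,\dots$ cover $\{|\lambda|\le2\Lambda\}$. Take a partition of unity $(\chi_i)$ subordinate to $\Omega_1$, $\Omega_2$ and these discs, with $|\nabla\chi_i|\le C/(1+|\lambda|)$. For $g\in\mathcal X^\nu$, the function $v_*=\sum\chi_i\Gamma_ig$ satisfies $Pv_*=g$ and $|v_*|_\lambda\le C(1+|\lambda|)^\nu$. Since $P\bar\partial v_*=0$, we have $\bar\partial v_*=\omega\Phi$ with $|\omega|\le C(1+|\lambda|)^{\nu-1}$. With $c_*$ from Step 1, $v=v_*-c_*\Phi$ belongs to $\mathcal Y^\nu$ and solves $Pv=g$. So the multiplication operator is onto and has index $\lceil\nu\rceil$. By Proposition 3.4 this proves (c).

*Step 4: conclusion.* The pencils form an affine space. Any pencil is therefore joined by a segment to that of a uniform unloaded beam. The multiplication operators along the segment are semi-Fredholm by Step 2, so their index is constant [10, Ch. IV, §5]. It equals $\lceil\nu\rceil$ by Step 3. Since $\mathbf Q(t)$ is compact, (a) follows.

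For (b), write $Pv=\mathbf P(t)v-\mathbf Q(t)v$ and use (15) and (20) three times. First $Pv\in\mathcal X^{n+1/4}$, so $v\in\mathcal Y^{n+1/4}$. Then $Pv\in\mathcal X^{n-1/4}$, so $v\in\mathcal Y^n$. Then $Pv\in\mathcal X^{n-1/2}$, so $v-q\Phi\in\mathcal Y^{n-1/2}$ with $\deg q\le n$. We take for $\gamma$ the coefficient of $\lambda^n$ in $q$. It is unique because $\lambda^n\Phi\notin\mathcal Y^{n-1/2}$. ∎

**Definition 3.6.** An instant $t$ is *regular* if the index-zero operator $\mathbf P(t):\mathcal Y^{-1/2}\to\mathcal X^{-1/2}$ is invertible. Otherwise it is *singular*. □

Regularity of $t$ depends only on the data and their time derivatives at $t$.

We will use the standard finite-dimensional reduction of Fredholm families, see [8, Ch. XI]. Locally, bordering by finite-rank operators makes such a family invertible. Its kernel and cokernel are then those of a finite matrix which is as smooth as the family. Consequently their dimensions are upper semicontinuous, and where these dimensions are constant, the kernel and the annihilator of the range have local $G_s$ bases. An analytic family of index zero on an interval is either nowhere invertible or invertible outside a discrete set.

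For integers $n\ge0$, let $\mathcal N_n(t)$ be the kernel of $\mathbf P(t)$ in $\mathcal Y^{n-1/2}$, and let $D_n(t)$ be the codimension of its range in $\mathcal X^{n-1/2}$. Parts (a) and (b) of Proposition 3.5 give
$$\dim\mathcal N_n(t)=n+D_n(t),\qquad D_{n+1}(t)\le D_n(t).\tag{21}$$

## IV. Motion planning

Our main results are Theorems 4.2, 4.4 and 4.5. We use the following strong notion of flatness, in the variables (5).

**Definition 4.1.** The beam is *flat* on $K$ if there are a $Y$-valued symbol $W$ and a function $\psi\in G_s(K;Z)$ with the following property. On every compact interval $K'\subset K$, the formulas
$$u=\mathrm{Op}(W)p=\sum_{n\ge0}g_n(\cdot,t)\,p^{(n)}(t),\qquad p(t)=\langle z(t),\psi(t)\rangle_Z\tag{22}$$
define mutually inverse bijections between $G_s(K';\mathbb C)$ and the trajectories on $K'$. We call $p$ the *flat output*. □

The input that produces a given $p$ is then $f=\sum_ng_n(1,t)p^{(n)}(t)$.

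**Theorem 4.2.** If every instant of $K$ is regular, then the beam is flat on $K$. The functions $g_n$ and $\psi$ can be chosen real.

*Proof. Step 1: the generating functions.* By (21), $\mathcal N_1(t)$ is one-dimensional. It contains the kernel of $\mathbf P(t):\mathcal Y^{1/4}\to\mathcal X^{1/4}$, which is non-trivial because that operator has index 1. So the two kernels coincide, and locally they are spanned by a $G_s$ function with values in $\mathcal Y^{1/4}$.

The operator $\mathbf P(t)$ commutes with the conjugation $v\mapsto\overline{v(\bar\lambda)}$, so these local generators can be chosen real. Adjust their signs along $K$ and join them by a partition of unity. We obtain a real $W\in G_s(K;\mathcal Y^{1/4})$ such that $W(t,\cdot)$ spans $\mathcal N_1(t)$ for each $t$. The operator $\mathcal W=\mathrm{Op}(W)$ satisfies $\mathcal P\mathcal W=0$.

*Step 2: every trajectory is obtained.* Let $\mathbf P(t)^{-1}$ denote the inverse from $\mathcal X^{-1/2}$ to $\mathcal Y^{-1/2}$. For $j=0,1,2$ and $g\in X$, define
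$$R_j(t,\cdot)g=\mathbf P(t)^{-1}(\lambda^jg).$$
The $R_j$ are symbols with $P\#R_j=\lambda^j$. By associativity, $P\#(R_j\#\lambda-R_{j+1})=0$ for $j=0,1$. Moreover, $R_j\#\lambda=\lambda R_j-\partial_tR_j$ maps $X$ into $\mathcal Y^{1/2}$. So $R_j\#\lambda-R_{j+1}$ maps $X$ into $\mathcal N_1(t)$, and it equals $W\eta_j$ for some real $\eta_j\in G_s(K;X^*)$. With $\mathcal R_j=\mathrm{Op}(R_j)$ this says
$$\mathcal R_j\,\partial_t=\mathcal R_{j+1}+\mathcal W\eta_j\qquad(j=0,1).\tag{23}$$

A constant $y\in Y$ belongs to $\mathcal Y^{-1/2}$ and satisfies $\mathbf P(t)y=P(t,\cdot)y$. Hence $R_2A_2+R_1A_1+R_0A_0$ is the identity of $Y$. Using (23) twice, we get
$$\mathcal R_0\mathcal P=(\mathcal R_1+\mathcal W\eta_0)(\partial_tA_2+A_1)+\mathcal R_0A_0=1-\mathcal W\mathcal C,\tag{24}$$
where
$$\mathcal Cu=-\eta_0(A_2u_t+A_1u)-\eta_1A_2u .$$
By (7), $\mathcal Cu=\langle z,\psi\rangle_Z$ for a real $\psi\in G_s(K;Z)$. By (24), every trajectory satisfies $u=\mathcal W\mathcal Cu$.

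*Step 3: the flat output is free.* It remains to prove $\mathcal C\mathcal W=1$. Write $1-\mathcal C\mathcal W=\mathrm{Op}(U)$ with a scalar symbol $U$. Composing (24) with $\mathcal W$ on the right gives $W\#U=0$. Fix $t$ and write $U(\lambda)$ for $U(t,\lambda)$. Then
$$WU=-\sum_{j\ge1}\frac{(-1)^j}{j!}\,\partial_t^jW\;\partial_\lambda^jU.\tag{25}$$
Since $W\in G_s(K;\mathcal Y^{1/4})$, we have $|\partial_t^jW|_\lambda\le C^{j+1}j!^sr^{1/2}$. By Proposition 3.5(b), $W-\gamma\Phi\in\mathcal Y^{-1/2}$, and $\gamma\neq0$ because $t$ is regular. So $|W|_\lambda$ is bounded below for large $|\lambda|$.

By (10), $|U(\lambda)|\le Ce^{ar}$ for some $a>0$. For $b>0$ put
$$\varpi_b(\lambda)=e^{a\max(r-b,0)},\qquad M_b=\sup_\lambda|U(\lambda)|/\varpi_b(\lambda)<\infty.$$
Cauchy's inequality on the circles (16) gives $|\partial_\lambda^jU|/j!\le C^jj!^{-2}r^{-1}M_b\varpi_b$, with $C$ independent of $b$. Inserting this in (25), we obtain $|U|\le Cr^{-1/2}M_b\varpi_b$ for large $|\lambda|$.

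Thus $|U|/\varpi_b\le M_b/2$ outside a disc that does not depend on $b$. So $M_b$ is at most the maximum of $|U|$ on that disc. Letting $b\to\infty$ shows that $U$ is bounded, hence constant in $\lambda$. Now (25) gives $WU=0$, and so $U=0$.

All the identities used are identities between symbols. They therefore hold on every $K'\subset K$. ∎

We next show that an interval of singular instants is an actual obstruction to control.

**Proposition 4.3.** Suppose that every instant of an open interval is singular. Then it contains an interval $[t_1,t_2]$ on which there are bounded linear functionals $q(t)$ on $Z$, with $q(t_2)\ne0$, such that $q(t)z(t)$ is constant along every classical solution. In particular, the beam is not approximately controllable on $[t_1,t_2]$.

*Proof. Step 1: the defect persists in all the spaces.* Shrink the interval so that $D_0\ge1$ is constant on it and $\mathcal N_0$ has a nowhere vanishing $G_s$ section $v$. We claim that $D_n(t)\ge1$ for all $n$ and all $t$ in this interval.

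Put $v_j=(\lambda-\partial_t)^jv=v\#\lambda^j$. By associativity, $v_j(t)\in\mathcal N_j(t)$. If $D_n$ vanished at some instant, it would vanish nearby, and by (21) the functions $v_0,\dots,v_n$ would be linearly dependent there. On a smaller interval we would then have, for some $l\ge1$, independent $v_0,\dots,v_{l-1}$ and a relation $v_l=\sum_{j<l}\gamma_j(t)v_j$ with smooth $\gamma_j$.

Since $e^{-\lambda t}v_j=(-\partial_t)^j(e^{-\lambda t}v)$, the function $e^{-\lambda t}v(t,\lambda)$ would solve a scalar linear differential equation of order $l$ in $t$, with coefficients independent of $\lambda$. Its values at any $l+1$ instants $\tau_0<\dots<\tau_l$ would satisfy a non-trivial relation
$$\sum_i\epsilon_i\,e^{-\lambda\tau_i}v(\tau_i,\lambda)=0\qquad(\lambda\in\mathbb C).$$
For the first $i$ with $\epsilon_i\neq0$, the function $v(\tau_i,\lambda)$ would decay exponentially as $\lambda\to+\infty$. An entire function of order less than 1 with this property vanishes identically [15]. This contradiction proves the claim.

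Let $D\ge1$ be the least value of $D_n(t)$ over all $n$ and $t$. By upper semicontinuity and (21), there are an $n$ and an open subinterval on which $D_n=D_{n+1}=D$. We work on this subinterval and put $\nu=n-1/2$.

*Step 2: a differential equation on the cokernel.* The natural map
$$\mathcal X^\nu/\mathbf P(t)\mathcal Y^\nu\longrightarrow\mathcal X^{\nu+1}/\mathbf P(t)\mathcal Y^{\nu+1}$$
is injective. To see this, let $g=\mathbf P(t)y$ with $g\in\mathcal X^\nu$ and $y\in\mathcal Y^{\nu+1}$. By (21), $\mathcal N_{n+1}(t)\neq\mathcal N_n(t)$. So by Proposition 3.5(b) we can subtract an element of $\mathcal N_{n+1}(t)$ from $y$ and obtain an element of $\mathcal Y^\nu$.

Both quotients have dimension $D$, so the map is bijective. Let $\mathcal Z^\nu(t)\subset(\mathcal X^\nu)^*$ be the annihilator of $\mathbf P(t)\mathcal Y^\nu$. By duality, restriction is an isomorphism from $\mathcal Z^{\nu+1}(t)$ to $\mathcal Z^\nu(t)$.

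Let $\zeta$ be a smooth section of $\mathcal Z^{\nu+1}$ and let $y\in\mathcal Y^\nu$. From (13),
$$\mathbf P(\lambda y)=\lambda\mathbf Py-\dot{\mathbf P}y.$$
Applying $\zeta$, and differentiating the identity $\zeta(\mathbf Py)=0$, we get $\zeta(\lambda\mathbf Py)+\dot\zeta(\mathbf Py)=0$. Thus the functional $g\mapsto\dot\zeta(g)+\zeta(\lambda g)$ belongs to $\mathcal Z^\nu(t)$. In a local basis of $\mathcal Z^{\nu+1}$, its vanishing is a linear system of $D$ ordinary differential equations for the coefficients of $\zeta$. After shrinking the interval, there is therefore a nowhere vanishing smooth section with
$$\dot\zeta(g)=-\zeta(\lambda g)\qquad(g\in\mathcal X^\nu).\tag{26}$$

Let $\zeta_0(t)\in X^*$ be the restriction of $\zeta(t)$ to constants. By (26), $\zeta(\lambda^jg)=(-1)^j\zeta_0^{(j)}g$ for $g\in X$. Since $\zeta(t)$ annihilates $P(t,\cdot)y$ for every $y\in Y$, we obtain
$$\ddot\zeta_0A_2-\dot\zeta_0A_1+\zeta_0A_0=0.\tag{27}$$

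*Step 3: $\zeta_0$ is not identically zero.* Otherwise $\zeta(t)$ vanishes on all polynomials. Take $g\in\mathcal X^\nu$ and put $g_\tau(\lambda)=g(\tau\lambda)$. The exponent $\kappa_1+\kappa_2x$ is continuous, homogeneous of degree $1/2$ in $\lambda$, and positive for $\lambda\ne0$. Hence, for complex $\tau$ near any point of $[0,1)$, we have $|g_\tau(\lambda)|_\lambda\le Ce^{-r/C}$.

So $\tau\mapsto g_\tau\in\mathcal X^{\nu+1}$ is holomorphic near $[0,1)$. Its Taylor coefficients at $\tau=0$ are monomials in $\lambda$. Therefore $\zeta(g_\tau)=0$ on $[0,1)$. As $\tau\uparrow1$, the functions $g_\tau$ stay bounded in $\mathcal X^\nu$ and converge locally uniformly to $g$, so they converge in $\mathcal X^{\nu+1}$. Thus $\zeta(t)$ vanishes on $\mathcal X^\nu$. This contradicts the injectivity of restriction.

*Step 4: the conserved quantity.* Define
$$q(t)z(t)=\zeta_0(A_2u_t+A_1u)-\dot\zeta_0A_2u .$$
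This is a bounded functional on $Z$. By (6) and (27), it is constant along classical solutions.

Suppose that $\zeta_0(t)$ vanished on $H$ for all $t$. Then (27) would give $\zeta_0A_0=0$, so the last component of $\zeta_0$ would vanish too, contrary to Step 3. We can therefore choose $t_2$ with $\zeta_0(t_2)|_H\ne0$, and any $t_1<t_2$ in the interval. Then $q(t_2)$ is non-zero on the velocity components of $Z$, and it annihilates every state reached from $z(t_1)=0$. ∎

**Theorem 4.4.** Under the assumptions of Section I, the following are equivalent.

1. The beam is approximately controllable on every compact interval in $\mathbb I$.
2. The regular instants are dense in $\mathbb I$.
3. The beam is flat on a neighbourhood of each instant of an open dense subset of $\mathbb I$.
4. For every $[t_1,t_2]\subset\mathbb I$ and all trajectories $u_1,u_2$ on it, there is a trajectory on $[t_1,t_2]$ which equals $u_1$ near $t_1$ and $u_2$ near $t_2$.

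If the data are analytic, these conditions hold if and only if at least one instant is regular, and the singular instants are then isolated.

*Proof.* Proposition 4.3 shows that 1 implies 2. The regular instants form an open set, so Theorem 4.2 shows that 2 implies 3.

Assume 3. Choose $K\subset(t_1,t_2)$ on which the beam is flat, and let $p_1,p_2$ be the flat outputs of $u_1,u_2$. Let $\chi\in G_s(K;\mathbb R)$ equal $0$ near the left end of $K$ and $1$ near the right end. The operator in (22) is local. So the trajectory with flat output
$$p=(1-\chi)p_1+\chi p_2$$
equals $u_1$ near the left end of $K$ and $u_2$ near the right end. Extending it by $u_1$ and $u_2$ proves 4.

Assume 4, and let $u$ be a trajectory near $t_2$. Join $0$ to $u$ on a short interval $[t_2-\delta,t_2]$ and extend by zero to the left. This shows that the state of $u$ at $t_2$ is reached from $z(t_1)=0$. Proposition 2.2(b) now gives 1.

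The last assertion follows from the analyticity of $\mathbf P$, see Proposition 3.2. ∎

By condition 4, such a beam can be transferred exactly between any two steady-states over any time-interval.

We now verify the criterion for a prescribed manoeuvre executed at speed $\varepsilon>0$. Write $N=N_0+N_1$, where $N_0$ is a static load such as weight and $N_1$ is an inertial load, both of Gevrey order $s$. The *beam at speed $\varepsilon$* is (1)-(4) on $\varepsilon^{-1}\mathbb I$ with the data
$$L,\quad m,\quad J,\quad\rho,\quad EI,\quad\varepsilon\mu,\quad N_0+\varepsilon^2N_1,$$
all evaluated at time $\varepsilon t$. This is how the three examples in Section I scale.

**Theorem 4.5.** Suppose that at each instant $N_0$ is below buckling in the sense of (19), as is the case when $N_0\le0$.

(a) For every compact interval $K\subset\mathbb I$ there is $\varepsilon_0>0$ such that, for $0<\varepsilon<\varepsilon_0$, the beam at speed $\varepsilon$ is flat on the whole of $\varepsilon^{-1}K$.

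(b) For all $\varepsilon>0$ outside a countable set, the beam at speed $\varepsilon$ satisfies the conditions of Theorem 4.4. If the data are analytic, each bounded interval contains only finitely many exceptional speeds.

*Proof.* Split $A_0=A^{\rm st}+A^{\rm in}$, where $A^{\rm st}$ collects the terms coming from $EI$, $N_0$ and the condition $u_x(1)=0$. For the beam at speed $\varepsilon$, the variables (5) are $\xi(x,\varepsilon t)$ and $\varepsilon^{-1}\theta(\varepsilon t)$. Its symbol is therefore $P_\varepsilon(\varepsilon t,\lambda)$, where
$$P_\varepsilon=\lambda^2A_2+\varepsilon\lambda A_1+A^{\rm st}+\varepsilon^2A^{\rm in}.$$
Its operator (13) at the instant $t/\varepsilon$ is
$$\mathbf P_\varepsilon(t)=\sum_{j\ge0}\frac{(-\varepsilon)^j}{j!}\,\partial_t^jP_\varepsilon(t,\lambda)\,\partial_\lambda^j .$$
By the estimates in Proposition 3.2, this series converges in $\mathcal L(\mathcal Y^{-1/2},\mathcal X^{-1/2})$, locally uniformly in $(t,\varepsilon)\in\mathbb I\times\mathbb C$. So it is jointly continuous and entire in $\varepsilon$.

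The operator $\mathbf P_0(t)$ is multiplication by the pencil of the beam frozen at $t$, with $\mu=0$ and $N=N_0$. It is invertible by Proposition 3.5(c). Compactness of $K$ and Theorem 4.2 give (a).

For fixed $t$, the analytic family $\mathbf P_\varepsilon(t)$ has index zero for $\varepsilon\ge0$ and is invertible at $\varepsilon=0$. It is therefore invertible for all but finitely many $\varepsilon$ in each bounded subinterval of $[0,\infty)$. Applying this to a countable dense set of instants proves the first claim in (b). For analytic data a single instant suffices, by Theorem 4.4. ∎

**Remark 4.6.** At a regular instant, $W(t,\cdot)$ is a scalar multiple of
$$\Phi-\mathbf P(t)^{-1}\mathbf Q(t)\Phi .$$
For the time-invariant beam of [4] we have $\mathbf Q=0$. In that case $\Phi$ is, up to a constant and the change of variables (5), the symbol of the parametrization $y_1=\mathcal L_2p$, $y_2=-\mathcal L_1p$. The second term is thus the correction required by the loss of commutativity. □

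## V. Examples

The first example shows that the conditions of Theorem 4.4 can fail even when every frozen beam is one of those treated in [4].

**Example 5.1.** Fix $T>0$. We work in the original variables, with $L=\rho=1$, $\mu=N=0$, $m=1/2$ and $J=1/48$. Put $y=1-x$, take $a\ge42T$, and define
$$\zeta=a(1+t)y^2+t^2(18y^2-20y^3),\qquad\mathsf M=2-3y^4+2y^5,\qquad EI=\mathsf M/\zeta_{xx}.$$
On $[0,1]\times[0,T]$ we have $\mathsf M\ge1$ and $\zeta_{xx}\ge2a(1+t)-84t^2>0$. So $EI$ is positive and analytic near this set. Direct substitution shows that $\zeta$ solves (1)-(3), and that $\zeta=\zeta_x=\mathsf M_x=0$ at $x=1$.

Let $\langle v_1,v_2\rangle=\int_0^1v_1v_2\,dx+mv_1(0)v_2(0)+Jv_{1,x}(0)v_{2,x}(0)$. For every classical solution $w$, whatever the input, integration by parts gives
$$\langle w_{tt},\zeta\rangle=-\int_0^1\mathsf Mw_{xx}\,dx=\langle w,\zeta_{tt}\rangle .$$
Hence $\langle w_t,\zeta\rangle-\langle w,\zeta_t\rangle$ is conserved. At the steady-state $w=c$ it equals $-5ac/6$. So no input transfers this beam between two different steady-states within $[0,T]$. □

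The second example shows that the open dense set in Theorem 4.4 cannot in general be replaced by $\mathbb I$.

**Example 5.2.** Let $\mathbb I=(-1,1)$, $L=\rho=EI=m=J=1$, $\mu=0$ and $N=\pi^2/4+h(t)$. Here $\pi^2/4$ is the buckling load. The function $h$ ranges over the real Banach space $\mathcal B$ of smooth functions on $[-1,1]$ that vanish to infinite order at $0$ and have finite norm $\sup_j\|h^{(j)}\|_\infty/j!^s$.

Fix $t\ne0$. A cut-off of Gevrey order less than $s$ provides $h_t\in\mathcal B$ for which $N=0$ near $t$. For this choice $t$ is regular, by Proposition 3.5(c). The operator $\mathbf P(t)$ is a continuous affine function of $h$. On each line through $h_t$ it is therefore invertible outside a discrete set. So the set of $h$ for which $t$ is regular is open and dense in $\mathcal B$. By Baire's theorem there is an $h$ for which every non-zero rational instant is regular. This beam satisfies all the conditions of Theorem 4.4.

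It is not flat on any neighbourhood of $0$. To see this, let $\varphi=1-\sin(\pi x/2)$ and define
$$\mathcal Fw=\int_0^1w_t\varphi\,dx+w_t(0)\varphi(0)+w_{xt}(0)\varphi_x(0),\qquad Sw=\int_0^1w_x\varphi_x\,dx .$$
Integration by parts gives $\partial_t\mathcal Fw=h\,Sw$ along trajectories. Suppose that $W$ is as in Definition 4.1, and write $\mathcal F\,\mathrm{Op}(W)=\mathrm{Op}(U)$. Proposition 3.1 gives $\lambda U=h\#(SW)$. By (12), the right side vanishes to infinite order at $t=0$, and hence so does $U$. Then $(\mathcal Fw)(0)=0$ for every trajectory defined near $0$, which contradicts Proposition 2.2(b). □
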